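# Finite Forgetting Without Storing the Window: Optimal Memory for Multi-Source Conformal Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Persist-3 (Qian et al., 2026) detects unseen jailbreak sources by averaging conformal evidence against $K$ known sources over the last $W$ prompts. Its advantage over cumulative detectors is *finite forgetting*: old prompts have no effect at all on the current decision. It obtains this property by storing $KW$ values. This paper determines how far that storage can be reduced when the threshold has a slack of an $\varepsilon$ fraction of the evidence range. We construct a deterministic detector with $O(K(\log W+1/\varepsilon))$ bits of state that forgets exactly, on every input, after the same $W+2$ observations. It alarms only when Persist-3 does. Once the windows are full, it alarms whenever Persist-3 does with the raised threshold. We also prove a matching lower bound, for a threshold at a fixed interior fraction of the range and $\varepsilon$ between $1/W$ and a small constant. It covers all deterministic detectors that meet these two alarm requirements on every evidence sequence, including those that never forget. Exact forgetting therefore costs only a constant factor in memory. The main tool is a rule that cuts a stream into pieces without a clock, using a chain of integer lattices and logarithmically many bits.

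## 1 INTRODUCTION

A deployed language model meets jailbreak methods that did not exist when its defenses were calibrated. To notice them, Qian et al. (2026) compute a conformal $p$-value against each of $K$ known attack sources. Their detector, Persist-3, averages the resulting evidence over a window of length $W$. It alarms when all $K$ averages stay above a threshold for three steps.

In their experiments, a cumulative Shiryaev–Roberts detector finds more unseen sources than Persist-3. The case for Persist-3 rests on finite forgetting: two streams that share their last $W+2$ observations receive identical decisions. However, the cumulative detector updates a running statistic, whereas Persist-3 keeps $W$ values per source. Since its power guarantee requires $W$ to grow as the inverse square of the evidence margin, this buffer becomes large for hard sources.

Standard ways of saving memory give up forgetting. First, a cumulative statistic can retain old evidence indefinitely. Second, sliding-window sketches approximate a recent sum, but their errors depend on expired data. For example, the optimal additive sketch of Ben Basat et al. (2016) divides time into blocks with a clock and carries a rounding remainder from block to block. Both the clock and the remainder depend on the whole history. Hence we ask:

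> *How much memory does a detector need in order to keep the guarantees of Persist-3, including exact forgetting?*

The main difficulty is that a forgetful detector cannot keep time. On an input of period two, its state must eventually have period two, so it cannot close a block every hundred steps. Block boundaries must come from the recent data. When the data supply no boundaries, the detector must learn the average in another way.

The paper makes three contributions:

- **Forgetful counting.** We estimate the number of ones among the last $N$ bits to within $\varepsilon N$, using $O(\log N+1/\varepsilon)$ bits that depend on those $N$ bits alone (Theorem 4.4). For $1/N\le\varepsilon\le c$, with $c$ a small constant, this is the optimal order even without forgetting.
- **Detection.** We emulate Persist-3, up to a threshold slack $\varepsilon$, with $O(K(\log W+1/\varepsilon))$ bits. Its forgetting time and false-alarm bounds are unchanged, and its power bound holds with the margins reduced by the slack (Theorem 4.5 and Corollary 4.6).
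- **Optimality.** For an interior threshold and a small slack $\varepsilon\ge1/W$, no deterministic detector that emulates Persist-3 on all evidence sequences can use a smaller order of memory (Theorem 4.7).

We count only the state carried between observations, and we make no claim about update time. The constants are large, so the results concern long windows and give no saving at the experimental value $W=10$.

## 2 Related Work

This paper draws on streaming algorithms and on local symmetry breaking. On the streaming side, Datar et al. (2002) introduced approximate counting over sliding windows. The closest result is that of Ben Basat et al. (2016), who obtain $\Theta(\log N+1/\varepsilon)$ bits for additive error without a forgetting requirement. Ganardi et al. (2018, 2019) study exact and approximate membership of the window in a fixed regular language. Machines that forget exactly are the *definite automata* of Perles et al. (1963). Related requirements appear in history-independent data structures (Naor and Teague, 2001) and in limited data retention (Immorlica et al., 2024). Our lower bound adapts the block argument of Ben Basat et al. and the potential function of Wang (2025), which extends a counting bound of Ajtai et al. (2022).

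On the symmetry-breaking side, choosing boundaries by comparing neighboring labels goes back to Cole and Vishkin (1986) and Mehlhorn et al. (1997). The alternative between markers and periodicity appears in Krieger (1982) and in Kempa and Kociumaka (2019). Section 3.4 uses that alternative, together with the coloring of Linial (1992) and the selection rule of Schleimer et al. (2003). A direct use of hierarchical parsing keeps a logarithmic-length name at each of logarithmically many levels. The lattice chain and rounded timers of Section 3.2 reduce this to a constant number of bits per level on average. To our knowledge, this construction and the resulting memory bound are new.

## 3 Method

This section describes the construction. After stating the model (Section 3.1), we cut a bit stream into pieces without a clock (Section 3.2). The pieces let us replace a long window by a shorter one (Section 3.3) and count in a short window (Section 3.4). Section 3.5 assembles the detector.

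### 3.1 Problem formulation

**Evidence.** At time $t$, the detector receives $Z_{k,t}=-\log p_k(X_t)$ for each known source $k$. Here $p_k$ is a conformal $p$-value based on $n_k$ calibration points, so $0\le Z_{k,t}\le b_k=\log(n_k+1)$. Put $b=\max_k b_k$, and let $C_{k,t}$ be the average of the last $\min\{W,t\}$ values for source $k$. For a threshold $\tau>0$, the Persist-$L$ decision is
$$D_t(\tau)=\mathbb I\{t\ge L,\ \ C_{k,s}\ge\tau\text{ for all }k\text{ and all }t-L<s\le t\}.$$
It depends on the last $B=W+L-1$ observations.

**Memory.** A *machine* has a finite state set, an initial state, a fixed deterministic transition rule, and an output determined by its state. Its *memory* is the base-two logarithm of the number of states. It has no external clock and cannot reread an input. Calibration data and the transition rule are read-only and are not counted.

**Emulation.** A machine with decisions $\widehat D_t$ is an *$\varepsilon$-emulator* if, on every evidence sequence,
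$$D_t(\tau+\varepsilon b)\le\widehat D_t\le D_t(\tau)\qquad\text{for all }t\ge B.\tag{1}$$
Condition (1) does not imply forgetting, since old data may decide the cases between the two thresholds.

**Forgetful counters.** An *$(N,\varepsilon)$-counter* is a machine that reads bits and outputs $f(x_{t-N+1},\dots,x_t)$, for a fixed function $f$ satisfying
$$\Big|f(y)-\sum_{i=1}^N y_i\Big|\le\varepsilon N\qquad\text{for all }y\in\{0,1\}^N.$$
We prepend $N$ zeros to the stream, so that the window is always full. Let $M(N,\varepsilon)$ be the least memory of such a counter.

### 3.2 Cutting the stream without a clock

This subsection chooses block boundaries from recent data. Write $S_t=x_1+\dots+x_t$, and view the stream as the lattice path $V_t=(t,S_t)$. A *cutter of radius $H$* is a machine that declares some times to be *marks* and some marks to be *cuts*. Time $0$ is a cut, and three conditions must hold on every input:

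- **(C1)** Each mark is followed by another within $H$ steps.
- **(C2)** The points $V_t$ at a cut and at all later marks strictly before the next cut are collinear.
- **(C3)** For $t\ge H$, whether $t$ is a mark or a cut depends only on the last $H$ bits.

We want cuts to be rare. By (C2), a long stretch without cuts has a slope that can be read from two consecutive marks.

**Layers.** Fix positive integers $r,A,m$ with $2^{m-r}>A^2$. We build layers $0,\dots,m$, each with its own marks. A mark is either a *reset* or *ordinary*. An ordinary mark has a *weight*, which estimates the time since the previous mark of that layer. It also has a *step*, which is the increment of $V$ since that mark. Layer $i$ carries a rank-two lattice $\Lambda_i\subseteq\mathbb Z^2$ and a *depth* $d_i\le r$.

Time $0$ is a reset in every layer. In layer $0$, each positive time is an ordinary mark of weight $1$, and $(\Lambda_0,d_0)=(\mathbb Z^2,0)$. For every lattice $\Lambda$, fix a numbering of the four classes of $\Lambda/2\Lambda$ by $1,2,3,4$.

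**Stages.** Stage $i$ produces layer $i+1$ from layer $i$. It holds a label $\lambda\in\{1,2,3,4\}$ and a timer $U\in\{0,\dots,A,\infty\}$, and it acts only at marks of layer $i$.

At a reset, the stage sets $(\lambda,U)=(4,0)$ and passes the reset on. While $d_i=r$, the stage is *idle*: it keeps this state and copies layer $i$.

Otherwise, consider an ordinary mark of weight $w$. Its step lies in $\Lambda_i$, as we verify in Appendix A.2. Let $\lambda'$ be the number of the class of this step. Let $U'=U\oplus w$, where $\oplus$ is the addition defined below, and replace $U'$ by $\infty$ if $U=\infty$ or $U'>A$. The stage acts as follows and then sets $\lambda=\lambda'$.

| Rule | Condition | Output in layer $i+1$ | New timer |
|---|---|---|---|
| 1 | $\lambda'>\lambda$, $U'<\infty$ | ordinary mark of weight $\langle U'\rangle$ | $0$ |
| 2 | $\lambda'>\lambda$, $U'=\infty$ | reset | $0$ |
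| 3 | $\lambda'\le\lambda$, $U'<\infty$ | no mark | $U'$ |
| 4 | $\lambda'=\lambda$, $U=\infty$ | ordinary mark of weight $w$ | $\infty$ |
| 5 | all other cases | reset | $\infty$ |

A stage that is not idle is in one of two modes:

- If its timer is finite, it is *thinning*, and $(\Lambda_{i+1},d_{i+1})=(\Lambda_i,d_i+1)$.
- If its timer is infinite, it is *refining*. Then $d_{i+1}=d_i$, and $\Lambda_{i+1}$ is the union of $2\Lambda_i$ and class $\lambda$. This is a sublattice of index $2$ or $4$.

The marks of the cutter are those of layer $m$. Its cuts are the resets of layer $m$ and the ordinary marks at which $d_m=r$.

Informally, a stage whose labels keep changing discards a constant fraction of the marks. A stage whose labels stop changing has learned that the steps lie in a smaller lattice. After $m$ stages, either the marks are sparse, or the lattice is so sparse that all its short vectors are parallel.

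**Timer arithmetic.** We use two versions. In the *exact* version, $U\oplus w=U+w$ and $\langle U\rangle=U$. In the *rounded* version, $A$ is a power of two and
$$U\oplus w=w\big(\lceil U/w\rceil+1\big),\qquad\langle U\rangle=2^{\lceil\log_2U\rceil}.$$
Rounding lets all timers together fit in $O(r+\log A)$ bits.

### 3.3 Shortening a long window

This subsection converts the stream into one that is about $T$ times shorter. For a mark $a\le t$, the *breakpoints* of $[a,t]$ are:

- the endpoints $a$ and $t$;
- each cut in $(a,t]$ and the mark immediately before it;
- the last mark at or before $t$.

They divide $[a,t]$ into pieces. Replace a piece of length $\ell$ containing $\rho\ell$ ones by the binary word
$$y_{\lfloor\ell/T\rfloor}\cdots y_2y_1,\qquad y_j=\lfloor j\rho\rfloor-\lfloor(j-1)\rho\rfloor.\tag{2}$$
Let $\Phi(a,t)$ be the concatenation of these words. To count in a window of length $N$, we apply a counter with a shorter window $N'$ to $\Phi(0,t)$ and multiply its output by $T$.

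The word in (2) is indexed from its right end. Thus, when a long piece begins before the window, its last letters do not reveal where it began.

### 3.4 Anchored rounding for short windows

This subsection handles windows whose length is polynomial in $1/\varepsilon$. Each answer is rounded once, relative to an *anchor* inside the window, so that rounding errors cannot accumulate.

**Symbols.** Let $E=\lfloor\varepsilon N/5\rfloor$. If $E=0$, we store the window. Otherwise, we use the cutter of radius $E$ from Proposition 4.1(b) below. Let $\widetilde S$ interpolate $S$ linearly between marks, and let $c_0<c_1<\cdots$ be the cuts. By (C2), the graph of $\widetilde S$ on $[c_j,c_{j+1}]$ consists of two segments, which meet at the last mark before $c_{j+1}$. The first may be empty. Let $v_j$ be the pair of their displacement vectors. We only use symbols $v_j$ that lie inside a window, and these take at most $(N+1)^4$ values.

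**Colors.** Put $J=\lceil\log_2^4N\rceil$ and $I_h=(v_h,\dots,v_{h+2J-1})$. Call $h$ *irregular* if $I_h$ has no period at most $J$. In that case, $I_h$ differs from $I_{h+1},\dots,I_{h+J}$.

Assign to every possible word $I$ a set $F_I\subseteq\{1,\dots,\chi\}$ that is not covered by the sets of any $J$ other words. This is possible with $J\le\chi=O(J^3\log N)$ (Appendix A.4). The *color* of an irregular index $h$ is the least element of
$$F_{I_h}\setminus\big(F_{I_{h+1}}\cup\dots\cup F_{I_{h+J}}\big).$$
Two indices of the same color are therefore more than $J$ apart.

**Anchors.** Put $R=J\chi$. The anchor of $j$ is the last index of least color among the irregular indices in $[j,j+R)$, if there is one. It is determined once the cut $c_{j+R+3J}$ has occurred.

At time $t$, let $e=t-N+2E$, and let $c_j$ be the first cut at or after $e$. Suppose that $c_{j+R+3J}\le t$ and that $j$ has an anchor $h$. We then output
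$$S_t-S_{c_h}+E\left\lfloor\frac{S_{c_h}-\widetilde S(e')}{E}\right\rfloor,\qquad e'=c_h-E\left\lfloor\frac{c_h-e}{E}\right\rfloor.\tag{3}$$
In all other cases, we output $S_t-\widetilde S(e)$.

### 3.5 From counters to a detector

This subsection combines one counter per source with the persistence rule. Let $q=\lceil4/\varepsilon\rceil$. Encode $Z_{k,t}$ by $q$ bits, namely $\lfloor qZ_{k,t}/b\rfloor$ ones followed by zeros. Feed these bits to a $(qW,\varepsilon/4)$-counter, and let $f_{k,t}$ be its output. Put
$$\widehat C_{k,t}=b\Big(\frac{f_{k,t}}{qW}-\frac\varepsilon4\Big).$$
The detector alarms when $\min_k\widehat C_{k,s}\ge\tau$ at each of the last $L$ times $s$.

## 4 Theoretical Results

This section analyzes the cutter (Section 4.1), the counter (Section 4.2), and the detector (Section 4.3), and then gives the lower bound (Section 4.4). Appendix A contains all proofs. Constants in $O(\cdot)$ are absolute, and only Corollary 4.6 uses a probability model.

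### 4.1 Rare cuts with small memory

**Proposition 4.1 (Cutters).**

*(a) For every integer $r\ge1$, there is a cutter of radius $O(r^216^r)$ and memory $O(r)$ that makes $O((3/4)^rn+r)$ cuts in any $n$ consecutive steps.*

*(b) For integers $N\ge2$ and $1\le E\le N$, there is a cutter of radius $E$ and memory $O(\log^2N)$ that makes $O((N/E)\log^3N)$ cuts in any $N$ consecutive steps.*

Appendix A.2 gives the proof. Two facts explain the memory bound in (a). First, a stage needs only two bits about its step, because the step is already known to lie in $\Lambda_i$. Second, a large timer at a lower stage makes the low-order bits of every higher timer irrelevant.

### 4.2 Forgetful counting

**Proposition 4.2 (Shortening).** *There are constants $\gamma\in(0,1)$ and $C$ with the following property. For every $N\ge C$, there is an integer $N'$ with $2\le N'\le N^{1-\gamma}$ such that, for all $\varepsilon>0$,*
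$$M(N,\varepsilon+N^{-\gamma})\le M(N',\varepsilon)+C\log N.$$

**Proposition 4.3 (Short windows).** *For $N\ge2$ and $0<\varepsilon\le1$, we have $M(N,\varepsilon)=O(1/\varepsilon+\log^{18}N)$.*

**Theorem 4.4 (Forgetful counting in logarithmic memory).** *For $N\ge2$ and $0<\varepsilon\le1$,*
$$M(N,\varepsilon)=O(\log N+1/\varepsilon).$$
*The state of the counter can be chosen to depend only on the last $N$ bits.*

The proofs are in Appendices A.3 to A.5. We shorten the window repeatedly until Proposition 4.3 becomes efficient. Both the added memory and the added error are bounded by geometric series.

Theorem 4.4 also has a consequence for automata. For every fixed gap, some approximate majority function of the last $N$ bits is computed by a definite automaton with $N^{O(1)}$ states.

### 4.3 False alarms and detection power

**Theorem 4.5 (Emulation with finite forgetting).** *Let $K,W,L\ge1$, $\tau>0$, and $0<\varepsilon\le1$. There is an $\varepsilon$-emulator with memory*
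$$O\big(K(\log W+1/\varepsilon)+\log L\big)$$
*whose state, and hence whose decision, depends only on the last $B=W+L-1$ observations. It satisfies $\widehat D_t\le D_t(\tau)$ at all times, including $t<B$.*

The proof is in Appendix A.6. Every alarm of this detector is also an alarm of Persist-$L$. Thus, each false-alarm bound for Persist-$L$ carries over, and alarms at switches between known sources become no more frequent. Power carries over with a smaller margin.

**Corollary 4.6 (Detection power).** *Condition on the offline data, and suppose that the last $B$ observations are i.i.d. from $Q$. Let $\Delta_k=\mathbb E_Q[Z_{k,t}]-\tau$. If $\Delta_k>\varepsilon b$ for every $k$, then the detector of Theorem 4.5 satisfies*
$$\mathbb P\{\widehat D_t=1\}\ge1-L\sum_{k=1}^K\exp\left(-\frac{2W(\Delta_k-\varepsilon b)^2}{b_k^2}\right).$$

This is the bound in Theorem 4.6 of Qian et al. (2026), with $\Delta_k-\varepsilon b$ in place of $\Delta_k$. For example, fix $L$ and the margins, and take $\varepsilon=1/\log W$. As $W$ grows, the exponential rate in the bound tends to theirs, while the memory is $O(K\log W)$.

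### 4.4 A matching lower bound

**Theorem 4.7 (Memory needed for emulation).** *For every $\theta\in(0,1)$, there is $c_\theta>0$ with the following property. Suppose that $\tau=\theta b$, $1/W\le\varepsilon\le c_\theta$, and $L\le c_\theta W$. Every machine that satisfies (1) on all sequences of evidence vectors in $\{0,b\}^K$ has memory at least*
$$c_\theta K(\log W+1/\varepsilon).$$
*The machine is not required to forget.*

The proof, in Appendix A.7, shows that a small machine must confuse two histories with very different sums for some source. A common continuation then forces opposite decisions.

Theorem 4.7 has two consequences. First, in its range, the optimal memory is $\Theta_\theta(K(\log W+1/\varepsilon))$ both with and without forgetting. Second, the slack is necessary: taking $\varepsilon=1/W$ shows that reproducing Persist-$L$ exactly needs $\Omega_\theta(KW)$ bits. The theorem concerns emulation on all evidence sequences. It does not cover detectors that only match the error probabilities on i.i.d. streams.

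## 5 Conclusion

Persist-3 obtains finite forgetting by storing its window. We show that, with a small threshold slack, the same forgetting time and false-alarm guarantees need memory only logarithmic in the window length. For deterministic emulation in the range of Theorem 4.7, the dependence on the number of sources, the window length, and the slack is optimal. The best constant in this bound remains open, as does a construction that is economical for moderate windows.

## References

- M. Ajtai, V. Braverman, T. S. Jayram, S. Silwal, A. Sun, D. P. Woodruff, and S. Zhou (2022). The white-box adversarial data stream model. *PODS*.
- R. Ben Basat, G. Einziger, R. Friedman, and Y. Kassner (2016). Efficient summing over sliding windows. arXiv:1604.02450.
- R. Cole and U. Vishkin (1986). Deterministic coin tossing with applications to optimal parallel list ranking. *Information and Control* 70.
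- M. Datar, A. Gionis, P. Indyk, and R. Motwani (2002). Maintaining stream statistics over sliding windows. *SIAM Journal on Computing* 31.
- N. J. Fine and H. S. Wilf (1965). Uniqueness theorems for periodic functions. *Proceedings of the AMS* 16.
- M. Ganardi, D. Hucke, D. König, M. Lohrey, and K. Mamouras (2018). Automata theory on sliding windows. *STACS*. arXiv:1702.04376.
- M. Ganardi, D. Hucke, M. Lohrey, and T. Starikovskaya (2019). Sliding window property testing for regular languages. arXiv:1909.10261.
- N. Immorlica, B. Lucier, M. Mobius, and J. Siderius (2024). Online algorithms with limited data retention. *FORC*.
- D. Kempa and T. Kociumaka (2019). String synchronizing sets: sublinear-time BWT construction and optimal LCE data structure. *STOC*.
- W. Krieger (1982). On the subsystems of topological Markov chains. *Ergodic Theory and Dynamical Systems* 2.
- N. Linial (1992). Locality in distributed graph algorithms. *SIAM Journal on Computing* 21.
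- K. Mehlhorn, R. Sundar, and C. Uhrig (1997). Maintaining dynamic sequences under equality tests in polylogarithmic time. *Algorithmica* 17.
- M. Naor and V. Teague (2001). Anti-persistence: history independent data structures. *STOC*.
- M. Perles, M. O. Rabin, and E. Shamir (1963). The theory of definite automata. *IEEE Transactions on Electronic Computers* 12.
- X. Qian, Y. Cui, Y. Lin, J. Wu, and Y. Xing (2026). Detecting unseen jailbreak sources: a multi-source conformal detection perspective. arXiv:2610.09167.
- S. Schleimer, D. S. Wilkerson, and A. Aiken (2003). Winnowing: local algorithms for document fingerprinting. *SIGMOD*.
- Y. Wang (2025). Tight streaming lower bounds for deterministic approximate counting. *SODA*.

# Supplementary Materials

## A Proofs

### A.1 Descriptions and machines

All memory upper bounds use the following form of the Myhill–Nerode theorem.

**Lemma 1.** *Fix an output rule on finite histories. Suppose that each history has an $M$-bit description which, together with any continuation, determines the present and all later outputs. Then a machine with memory at most $M$ implements the rule. If the output depends only on the last $N$ inputs, so does the state of this machine.*

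*Proof.* Call two histories equivalent if they give the same output after every common continuation, including the empty one. There are at most $2^M$ classes. A class and a new input determine the next class, so the classes can serve as states. If the output depends only on the last $N$ inputs, histories that share those inputs are equivalent. ∎

### A.2 Proof of Proposition 4.1

Put $\kappa=1$ in the exact version and $\kappa=4$ in the rounded version. By construction, each mark of layer $i+1$ is a mark of layer $i$, and each reset of layer $i$ is a reset of layer $i+1$. A stage outputs a reset whenever it changes mode, or changes its label while refining. Hence $(\Lambda_i,d_i)$ changes only at resets of layer $i$.

**Steps and weights.** We claim that an ordinary mark of layer $i$, with step $v=(\ell,\sigma)$ and weight $w$, satisfies
$$v\in\Lambda_i,\qquad\ell\le w\le\min\{A,\kappa^{d_i}\ell\}.\tag{4}$$
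In the rounded version, $w$ is also a power of two. These statements hold in layer $0$, and an idle stage preserves them.

Suppose that Rule 1 applies. The previous output mark is the time at which the timer was last set to $0$, and only Rule 3 has applied in between. The output step is thus a sum of ordinary input steps, and it lies in $\Lambda_i=\Lambda_{i+1}$. In the exact version, their weights add. In the rounded version,
$$w\le(U\oplus w)-U\le2w,\qquad U'\le\langle U'\rangle\le\min\{A,2U'\}.$$
Since $d_{i+1}=d_i+1$, this proves (4).

Suppose that Rule 4 applies. The previous input mark left the timer infinite, so it was also an output mark. The step and weight are unchanged, and the step lies in class $\lambda$. Again (4) holds.

**Condition (C1).** Only Rule 3 withholds a mark. When it applies, the time since the last output mark is at most $U'\le A$. Each stage therefore increases the largest gap by at most $A$. In every layer, gaps are at most $G=mA+1$.

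**Condition (C2).** At a mark that is not a cut, $d_m<r$. No stage is then idle, and at least $m-r$ stages are refining. Thus $\Lambda_m$ has index greater than $A^2$ in $\mathbb Z^2$. This lattice is constant between consecutive cuts.

By (4), the steps ending at marks strictly between these cuts lie in $\Lambda_m\cap[0,A]^2$. The determinant of any two is a multiple of the index and has absolute value at most $A^2$. It is therefore zero, so the steps are parallel.

**Condition (C3).** Append a common continuation to two arbitrary histories, and measure time from the start of the continuation. Suppose that the two copies of layer $i$ agree at all times after $s_i$, including their weights, lattices, and depths. We can take $s_0=0$.

Let $t_2\le s_i+2G$ be the second mark of layer $i$ after $s_i$. After this mark, the two labels of stage $i$ agree. If the stage is idle, its whole states agree. Otherwise, let $t_3\le t_2+A+G$ be the first mark after $t_2+A$.

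If an input reset or a label increase occurs in $(t_2,t_3]$, it occurs in both copies and sets both timers to $0$. If neither occurs, the weights received in this interval total more than $A$, so both timers are infinite at $t_3$. In either case, the states agree from $t_3$ on.

We may thus take $s_{i+1}=s_i+3G+A$. Conditions (C1) and (C3) hold with
$$H=8m^2A\ge m(3G+A)+1.$$

**Number of cuts.** Fix a stage, and divide time into epochs that end when its timer is set to $0$. The stage creates a reset of its own only in an epoch in which $U'=\infty$ occurs. Such an epoch contains at most five of these resets: one on starting to refine, three at label decreases, and one at its end.

By (4), such an epoch lasts at least $A/(2\kappa^r)$ steps. Hence $n$ consecutive steps meet at most $2\kappa^rn/A+2$ of them. Summing over stages, these steps contain at most
$$n_{\rm res}=10m(\kappa^rn/A+1)$$
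resets of layer $m$.

Between resets, all modes are fixed. A label cannot increase four times in a row, so a thinning stage turns $a$ consecutive marks into at most $3(a+1)/4$ marks. When $d_m=r$, exactly $r$ stages are thinning. A reset-free stretch of length $n'$ then has at most $(3/4)^rn'+3$ marks in layer $m$. The total number of cuts is therefore at most
$$(3/4)^rn+4n_{\rm res}+3.\tag{5}$$

**Describing the labels and steps.** We apply Lemma 1 at time $t$. Record the present output, all labels, and which timers are infinite. These $O(m)$ bits determine every $\Lambda_i$ and $d_i$.

Let $a_i$ be the last mark of layer $i$. Record $V_t-V_{a_m}$, using $O(\log G)$ bits. No layer has a reset in $(a_m,t]$, so $V_{a_i}-V_{a_m}\in\Lambda_i$. Record its class modulo $2\Lambda_i$, using two bits for each $i$.

If the next mark $t'$ of layer $i$ is ordinary, its step is
$$(V_{t'}-V_{a_m})-(V_{a_i}-V_{a_m}).$$
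The description and the continuation determine the class of this step. Later steps lie entirely within the continuation.

**Describing the timers.** Idle stages have timer $0$, so only the timers $U_1,\dots,U_d$ of the thinning stages remain. Here $d\le r$, and the stages are listed from the lowest up. In the exact version, we record these timers directly.

In the rounded version, define
$$w_1=1,\qquad u_j=\lceil U_j/w_j\rceil,\qquad w_{j+1}=w_j\langle\max\{u_j,1\}\rangle.$$
We claim that the next mark received by the $j$th thinning stage is a reset or has weight at least $w_j$. This is clear for $j=1$. Assume it for $j$.

A reset is passed to all higher stages. An ordinary mark has a weight $w$ that is a multiple of $w_j$, since both are powers of two. Therefore
$$U_j\oplus w\ge w_j\max\{u_j,1\}.$$
The timer does not decrease before the stage next outputs a mark. That mark is thus a reset or has weight at least $w_{j+1}$. Any refining stages in between preserve its weight or turn it into a reset. This proves the claim.

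A reset erases $U_j$. An ordinary mark of weight $w\ge w_j$ uses it only through $\lceil U_j/w\rceil=\lceil u_jw_j/w\rceil$. It is therefore enough to record $u_1,\dots,u_d$, which also determine all $w_j$.

Finally, $w_{j+1}$ is the least power of two that is at least $\max\{w_j,U_j\}$. Hence
$$\prod_{j=1}^d\max\{u_j,1\}\le w_{d+1}\le A.$$
A self-delimiting binary code records all $u_j$ in $O(r+\log A)$ bits.

**Parameters.** For (a), use the rounded version with $A=16^r$ and $m=9r+1$. The memory is $O(r)$. Since $m4^{-r}=O((3/4)^r)$, the cut bound follows from (5).

For (b), use the exact version with
$$r=\lceil\log_{4/3}N\rceil,\qquad m=r+\lfloor2\log_2N\rfloor+1,\qquad A=\lfloor E/(8m^2)\rfloor.$$
If $A\ge1$, the radius is at most $E$, the memory is $O(\log^2N)$, and (5) gives $O(m^3N/E)$ cuts. If $A=0$, declare every time a cut. This cutter has radius $1$ and makes $N\le8m^2N/E$ cuts. ∎

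### A.3 Proof of Proposition 4.2

Use Proposition 4.1(a) with $r=\lfloor(\log_2N)/10\rfloor$, and put $T=\lceil(4/3)^{r/2}\rceil$. Then $H=O(\sqrt N)$ and $T=\Theta(N^{2\gamma})$, where $\gamma=\frac1{40}\log_2(4/3)$. Every interval $[a,t]$ of length at most $N$ has at most $p$ pieces, for a fixed integer $p=O(N/T^2)$. Set
$$N'=\lfloor(N-2H)/T\rfloor-p.$$
For large $N$, we have $2\le N'\le N^{1-\gamma}$. Apply an optimal $(N',\varepsilon)$-counter as in Section 3.3.

**Forgetting.** We first show that $\Phi(a,t)$ is a suffix of $\Phi(0,t)$ for every mark $a\le t$. The two sets of breakpoints agree after $a$. If $a$ is a breakpoint of $[0,t]$, the claim follows.

Otherwise, $a$ is interior to a piece of $[0,t]$. By the choice of breakpoints, this piece ends at a mark that is not a cut. Its marks are collinear by (C2), so truncating it at $a$ preserves its slope. By (2), truncation only deletes letters on the left.

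Now let $a$ be the first mark at or after $t-N+H$. Then $a\le t-N+2H$ by (C1), and $\Phi(a,t)$ depends only on the last $N$ bits by (C3). Each piece loses less than one letter to rounding, so
$$N'\le|\Phi(a,t)|\le N/T.$$
The last $N'$ letters of $\Phi(0,t)$, and hence the output, depend only on the last $N$ bits.

**Accuracy.** The word (2) has $\lfloor\rho\lfloor\ell/T\rfloor\rfloor$ ones, which is within $2$ of $\rho\ell/T$. There are four sources of error:

- omitting $(t-N,a]$ costs at most $2H$;
- rounding the pieces costs at most $2pT$;
- keeping only $N'$ letters of $\Phi(a,t)$ costs at most $N-TN'\le2H+T+pT$;
- the shorter counter costs at most $\varepsilon N'T\le\varepsilon N$.

The total is $\varepsilon N+O(N/T)$, which is at most $(\varepsilon+N^{-\gamma})N$ for large $N$.

**Memory.** Let $c$ be the last cut and $a^*$ the last mark. Record the state of the shorter counter after $\Phi(0,c)$. Also record the state of the cutter, $V_t-V_{a^*}$, and $\min\{a^*-c,N\}$. If $a^*>c$, record the slope between $V_c$ and $V_{a^*}$. By (C1) and (C2), it is a fraction with denominator at most $H$. The description has $M(N',\varepsilon)+O(\log N)$ bits.

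For every $t'\ge t$, we have $\Phi(0,t')=\Phi(0,c)\,\Phi(c,t')$. If $a^*-c<N$, the description and the continuation determine $\Phi(c,t')$, and thus the output. Otherwise, the first piece of $[c,t']$ yields at least $N'$ letters, and its slope determines the last $N'$ of them. All later pieces are known, so the output is again determined. Lemma 1 completes the proof. ∎

### A.4 Proof of Proposition 4.3

If $E=0$, storing the window takes $N<5/\varepsilon$ bits. Assume that $E\ge1$. Then $N/E\le10/\varepsilon$, and a window contains at most $n=O(\varepsilon^{-1}\log^3N)$ cuts.

**The sets $F_I$.** There are at most $Y=(N+1)^{8J}$ words $I$. Include each element in each set independently with probability $1/(J+1)$. A given set is covered by $J$ given others with probability at most $\exp(-\chi/(3(J+1)))$. A union bound over at most $Y^{J+1}$ choices shows that $\chi=O(J^2\log Y)$ suffices. We may also take $\chi\ge J$. Thus $\chi=O(\log^{13}N)$ and $R=O(\log^{17}N)$.

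**Forgetting and accuracy.** By (C3), the window determines the marks and cuts in $[e-E,t]$. By (C1), there is a mark in $[e-E,e]$ and one in $[e,t]$. Both possible outputs, and the choice between them, are therefore functions of the window.

The function $\widetilde S$ is nondecreasing and $1$-Lipschitz, and $|\widetilde S-S|\le E$. Hence $S_t-\widetilde S(e)$ is within $3E$ of the window sum. In (3), moving from $e$ to $e'$ costs at most $E$, and so does rounding. The total error is at most $5E\le\varepsilon N$.

**Anchors change rarely.** When $j$ increases by one, its anchor can change, appear, or disappear only in the following ways:

1. The entering index has a color absent from the old range.
2. The leaving index has a color absent from the new range.
3. The entering index replaces an anchor of the same color.

For each color, each of the first two events occurs at most once in $R$ steps. Two successive changes that are both of the third kind involve the same color, so they are more than $J$ steps apart. Over $n$ values of $j$, the number of changes is therefore
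$$O\big(\chi(n/R+1)+n/J\big)=O(n/J+\chi).$$
An irregular index remains in the range for $R$ steps. Thus there are at most $n/R+1$ maximal runs of indices without an anchor.

**Runs without an anchor are periodic.** We use the theorem of Fine and Wilf (1965): a word with periods $p$ and $p'$, and of length at least $p+p'-\gcd(p,p')$, also has period $\gcd(p,p')$.

Suppose that $I_h$ and $I_{h+1}$ have periods $p,p'\le J$, respectively. Their overlap has length $2J-1$, so it has period $\gcd(p,p')$. Consequently,
$$v_{h+2J}=v_{h+2J-p'}=v_{h+2J-p},$$
and $I_{h+1}$ also has period $p$. If none of $j_1,\dots,j_2$ has an anchor, none of them is irregular. By induction, $I_{j_1}$ then determines $v_{j_1},\dots,v_{j_2}$.

**Memory.** Fix the present time $t_0$. Present and future outputs use positions $e\ge t_0-N+2E$. Call such a position *settled* if its index $j$ satisfies $c_{j+R+3J}\le t_0$. The settled positions form an initial interval. Below, all times and heights are recorded relative to $V_{t_0}$.

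For unsettled positions, record the cutter's state. Also record the cuts and segments of $\widetilde S$ from the first unsettled position to the last mark, including the point $V$ at that mark. There are $O(R)$ segments. Each takes $O(\log N)$ bits, even if truncated, because its slope has denominator at most $E$. Together with the continuation, these data determine all outputs at unsettled positions.

At a settled position $e$, the output has the form $S_t-S_{t_0}+g(e)$, where $g(e)$ is already determined. To record $g$, divide the settled positions into maximal intervals with one anchor or with no anchor.

- **An interval of length $\ell$ with anchor $h$.** Record its endpoints, $c_h$, and the first value of $g$. The value changes only when $e'$ advances by $E$, and it then falls by $0$ or $E$. This takes $\ell/E+O(\log N)$ bits.
- **An interval without an anchor.** Let $j_1$ be its first index. Record its endpoints, $V_{c_{j_1}}$, the word $I_{j_1}$, and the at most two segments between its left endpoint and $c_{j_1}$. By periodicity, these $O(J\log N)$ bits determine $\widetilde S$ on the interval.

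The whole description has length
$$O\Big(\frac NE+\Big(\frac nJ+\chi\Big)\log N+\Big(\frac nR+1\Big)J\log N+R\log N\Big)=O\Big(\frac1\varepsilon+\log^{18}N\Big).$$
Lemma 1 completes the proof. ∎

### A.5 Proof of Theorem 4.4

Enlarge $C$ in Proposition 4.2 so that $(N')^{-\gamma}\ge2N^{-\gamma}$ whenever $N\ge C$. Put $N_*=\max\{C,(4/\varepsilon)^{1/\gamma}\}$. Starting from $N_0=N$, apply the proposition until the window length is at most $N_*$.

The added errors at least double at each application, so they total at most $2N_*^{-\gamma}\le\varepsilon/2$. Since $\log N_{i+1}\le(1-\gamma)\log N_i$, the added memory totals at most $(C/\gamma)\log N$.

For the final window, Proposition 4.3 gives error $\varepsilon/2$ with $O(1/\varepsilon+\log^{18}N_*)=O(1/\varepsilon)$ bits. Lemma 1 gives the statement about the state. ∎

### A.6 Proofs of Theorem 4.5 and Corollary 4.6

For $t\ge W$, the encoding in Section 3.5 lowers the average by at most $b/q\le\varepsilon b/4$. The counter changes it by at most $\varepsilon b/4$. Hence
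$$C_{k,t}-\varepsilon b\le\widehat C_{k,t}\le C_{k,t},$$
which gives (1).

For $1\le t<W$, the zero-padded average is at most $C_{k,t}$, so the upper inequality still holds. Before the first observation, $\widehat C_{k,t}\le0<\tau$. Thus $\widehat D_t\le D_t(\tau)$ at all times.

The detector stores $K$ counters and the current number of consecutive crossings, capped at $L$. By Theorem 4.4, its memory is
$$O\big(K(\log(qW)+1/\varepsilon)\big)+\log_2(L+1),$$
which has the stated order. Its decision depends only on the last $B$ observations, and Lemma 1 gives the same property for its state.

For the corollary, (1) shows that a miss requires one of the $LK$ window averages to fall below $\tau+\varepsilon b$. An average for source $k$ consists of $W$ independent values in $[0,b_k]$ with mean $\tau+\Delta_k$. Hoeffding's inequality and a union bound give the result. ∎

### A.7 Proof of Theorem 4.7

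Rescale so that $b=1$. Put $\eta=\min\{\theta,1-\theta\}/4$ and $n=\lfloor\eta W\rfloor$. Choose $c_\theta\le\eta/100$ small. Since $W\ge1/c_\theta$, we may assume that $n$ is large, and we have $\varepsilon W+1\le n/4$. Every stream below starts with $W$ all-ones vectors, followed by a *probe* of $n$ vectors in $\{0,1\}^K$.

**Separating two probes.** Suppose that, in some coordinate $k$, two probes have sums over their last $e$ entries that differ by at least $\varepsilon W+1$. We show that they lead to different states.

Let $\sigma$ be the smaller sum, and continue both streams for $W-e$ steps. In coordinate $k$, use $\lceil\theta W\rceil-1-\sigma\ge0$ ones, followed by zeros. There are at least $(1-\eta-\theta)W\ge L$ of these zeros. In every other coordinate, use ones.

For the first stream, the final average in coordinate $k$ is below $\theta$, so (1) forbids an alarm. For the second, it is at least $\theta+\varepsilon$. The preceding $L-1$ averages in that coordinate are no smaller, because the last entries are zero. In every other coordinate, all averages are at least $1-\eta\ge\theta+\varepsilon$. Thus (1) requires an alarm, and the states must differ.

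**The term $K/\varepsilon$.** Let $\ell=\lceil\varepsilon W\rceil+1\le3\varepsilon W$. Consider probes that are constant on each of their last $\lfloor n/\ell\rfloor$ blocks of length $\ell$, and zero before these blocks. For two distinct such probes, take the suffix that starts with the last block on which they differ. Its sums differ by $\ell$ in some coordinate. The memory is therefore at least
$$K\lfloor n/\ell\rfloor=\Omega_\theta(K/\varepsilon).$$

**The term $K\log W$.** We use the potential method of Wang (2025). For a state $s$ reached after $t$ probe entries, let $\alpha_k(s,t)$ and $\beta_k(s,t)$ be the least and greatest sums in coordinate $k$ among the words that reach it. Let $y=\lceil n/4\rceil$. For $x\in\{0,\dots,y-1\}^K$, define
$$\phi_t(x)=\max\Big\{\sum_k\beta_k(s,t):\ \alpha_k(s,t)\le x_k\text{ for all }k\Big\}.$$
The all-zero word shows that the maximum is over a nonempty set.

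Take a maximizing state $s$, and feed it the vector with ones exactly where $\alpha_k(s,t)<x_k$. The next state still satisfies the constraint. Therefore
$$\phi_{t+1}(x)\ge\phi_t(x)+\#\{k:\alpha_k(s,t)<x_k\}.\tag{6}$$

Suppose that the machine has at most $\frac13 2^{-K}y^{K/4}$ states, and draw $x$ uniformly. For a fixed state, the probability that $x_k=\alpha_k(s,t)$ in at least $K/4$ coordinates is at most $2^Ky^{-K/4}$. With probability at least $2/3$, this happens for no state. The increment in (6) is then at least $3K/4$. Since $\phi_0=0$, we obtain $\mathbb E\,\phi_n(x)\ge Kn/2$.

Hence some state $s$ and coordinate $k$ satisfy $\beta_k(s,n)\ge n/2$ and $\alpha_k(s,n)<n/4$. Two probes whose sums differ by more than $n/4$ then lead to the same state, which contradicts the separation argument. The memory therefore exceeds
$$\frac K4\log_2y-K-\log_23=\Omega_\theta(K\log W).$$
Averaging the two lower bounds and decreasing $c_\theta$ proves the theorem. ∎
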